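# The number of trainable rotations in variational Gibbs state preparation for spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational algorithm can prepare a Gibbs state only if its ansatz can express that state. Wang, Li and Wang found that one parameter suffices for short, cold Ising chains. We determine how far such savings can go when each parameter enters one Pauli rotation, and the ancillas and fixed gates are unrestricted but independent of the couplings. For Ising rings of length $L$ with couplings in $[1,2]$ and inverse temperature $\beta\ge1$, the optimal number of parameters at any fixed fidelity is $(1+o(1))L(1-2\beta/\ln L)$ as $Le^{-2\beta}\to\infty$. This can be far below the dimension $L$ of the family. For noncommuting nearest-neighbour chains with $m\ge L$ bounded couplings, at any fixed temperature, $(1-o(1))m$ parameters are necessary. We show that $O(m)$ suffice even for error $\exp(-L^{1/19})$, although here we do not bound the number of fixed gates. The proof constructs an unbiased estimator of the Gibbs state that is always a density matrix.

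## I. Introduction

Gibbs states are used in quantum algorithms for thermal physics, optimization and machine learning. Variational methods [1–3] prepare them by tuning a parameterized circuit and discarding an ancilla register.

Wang, Li and Wang [1] minimize a truncated free energy, and their error bound assumes that the ansatz can express the target. In their circuits every parameter enters a single Pauli rotation, and their gradient formula needs six expectation values per parameter. Their examples use few parameters. One gives 99% fidelity for short Ising rings at $\beta\ge2$, and thirty give 95% for a five-spin XY chain at $\beta\ge1.5$. We ask how many parameters the expressiveness assumption requires when one ansatz must serve a long chain with varying couplings.

Dimension counting [4] gives lower bounds for exact preparation only. Covering-number arguments [5, 6] tolerate error. Applied to $t$ rotations they allow $t^{(1+o(1))t}$ distinguishable outputs, which yields half of the lower bounds proved here.

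On the constructive side, symmetry has been used to reduce the parameter count for XY chains [7]. Writing $m$ couplings in binary costs $O(m\log(m/\epsilon))$ rotations for error $\epsilon$, and the circuits of Bergamaschi and Chen [8] have $L\,\mathrm{polylog}(L/\epsilon)$ gates. Following the high-temperature result [9], Gibbs states of chains were recently decomposed into mixtures of simple states [10], and even of constant-depth states [11]. The mixing distribution there depends on the Hamiltonian, so these results do not give a linear parameter count. We know of no earlier linear bound for noncommuting chains, and of none below one parameter per coupling for Ising chains with many domain walls.

In this paper we find the optimum for Ising rings, including its leading constant and its temperature dependence. For general chains at fixed temperature we find it up to a constant factor. Both constructions let a heavily used coupling borrow the rotations of idle ones.

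Several ingredients come from elsewhere. The borrowing adapts batch codes and private information retrieval codes [12, 13] to real angles. The logarithmic gain per rotation parallels coin weighing [14]. Our estimator uses the randomized series familiar from unbiased simulation and Bernoulli factories [15]. Its positivity is proved by an operator version of Dobrushin's induction [16], close in spirit to [9–11].

**Organization.** Section II states the theorems and the general tools. Section III applies them to the Ising model and to noncommuting chains. Section IV discusses what remains open. The longer proofs are in the Appendix.

## II. Main results

### A. The number of parameters of a Gibbs ansatz

An *ansatz with $t$ parameters* prepares

$$|\psi(\theta)\rangle=V_te^{-i\theta_tQ_t/2}\cdots V_1e^{-i\theta_1Q_1/2}V_0|0\rangle_{AB},\qquad \rho(\theta)=\operatorname{tr}_A|\psi(\theta)\rangle\langle\psi(\theta)|.$$

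The $Q_j$ are Pauli strings, the $V_j$ are fixed unitaries, and the register $A$ has any size. By dilation, the fixed part can include randomness, measurements and classical computation.

We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For a family $\mathcal G$ of states, $t_f(\mathcal G)$ is the least $t$ for which one ansatz reaches fidelity $f$ with every member, using suitable $\theta$. Thus the fixed gates may depend on the family, including $L$ and $\beta$, but not on the member. The Gibbs state of $H(J)$ is $\rho_J=e^{-\beta H(J)}/Z(J)$.

**Theorem 1.** *Let $\mathcal I$ be the family of Gibbs states of the rings $H(J)=-\sum_{i=1}^LJ_iZ_iZ_{i+1}$ with $J\in[1,2]^L$, and put $\lambda=Le^{-2\beta}$. For each $f\in(0,1)$ there is $C$ such that the following holds for all $L\ge C$ and $\beta\ge1$.*

*(a) If $\cosh\lambda\le f^{-2}$, the one-parameter circuit of [1] reaches fidelity $f$ on all of $\mathcal I$.*

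*(b) If $\lambda\ge1$, then*

$$L\,\frac{\ln\lambda-C}{\ln L}\;\le\;t_f(\mathcal I)\;\le\;L\,\frac{\ln\lambda+C}{\ln L}\Big(1+C\,\frac{\ln\ln L}{\ln L}\Big).\tag{1}$$

*The upper bound is attained with $\mathrm{poly}(L)$ one- and two-qubit gates.*

At 99% fidelity, one parameter therefore suffices while $\lambda\le0.2$. Once $\lambda$ is a large constant, which means lowering $\beta$ by only $O(1)$, the optimum is $\Theta(L/\log L)$. For $\lambda=L^\gamma$ with $0<\gamma<1$ it is $(\gamma+o(1))L$. Exact preparation needs at least $L$ parameters throughout, by dimension counting.

**Theorem 2.** *Fix $\beta>0$. Let $P_1,\dots,P_m$, with $m\ge L$, be distinct non-identity Pauli strings, each acting within two neighbouring qubits of a ring of length $L$. Let $\mathcal G$ be the family of Gibbs states of $H(J)=\sum_aJ_aP_a$ with $J\in[-1,1]^m$.*

*(a) For every fixed $f\in(0,1)$, we have $t_f(\mathcal G)\ge(1-o(1))m$ as $L\to\infty$.*

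*(b) For all large $L$, an ansatz with at most $C_\beta m$ parameters comes within trace distance $\exp(-L^{1/19})$ of every member of $\mathcal G$. Here $C_\beta$ depends only on $\beta$.*

Taking the terms $X_iX_{i+1}$ and $Y_iY_{i+1}$ covers the XY chain of [1] and its disordered versions.

### B. A lower bound for every ansatz

Independent errors in the angles add in quadrature. This limits $t$ rotations to $t^{(1/2+o(1))t}$ distinguishable outputs.

**Lemma 1.** *Let $m\ge2$ and $0<R\le1$. Suppose $\mathcal G$ contains states $\sigma_x$, $x\in[0,R]^m$, with $F(\sigma_x,\sigma_y)\le2e^{-\|x-y\|_2^2}$. Then*

$$t_f(\mathcal G)\ge m\,\frac{\ln(mR^2)-C}{\ln m},$$

*where $C$ depends only on $f$.*

*Proof.* Define $r$ by $2e^{-r^2}=f^2/8$. Comparing volumes, a maximal $r$-separated subset of the cube has

$$M\ge\big(mR^2/(2\pi er^2)\big)^{m/2}$$

points. The corresponding states $\sigma_1,\dots,\sigma_M$ have pairwise fidelity at most $f^2/8$.

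Take an ansatz reaching fidelity $f$. We may assume $t\le m$. Let $\Omega_i\subset(\mathbb R/2\pi\mathbb Z)^t$ be the set where $F(\rho(\theta),\sigma_i)\ge f/2$.

Suppose $\theta$ lies in $k$ of these sets. Uhlmann's theorem gives purifications $\varphi_i$ with $\langle\psi(\theta)|\varphi_i\rangle\ge f/2$, so

$$k^2f^2/4\le\Big\|\sum_i\varphi_i\Big\|^2\le k+k^2f^2/8.$$

Hence $k\le8/f^2$.

Next, for $t\ge1$, let $u$ be uniform in $[-\delta,\delta]^t$ with $\delta=f/\sqrt t$. Each angle occurs once, so $\mathbb E\,\psi(\theta+u)=c^t\psi(\theta)$, where $c=\mathbb E\cos(u_1/2)\ge1-\delta^2/24$. Thus

$$\mathbb E\|\psi(\theta+u)-\psi(\theta)\|^2=2-2c^t\le f^2/12.$$

With probability at least $1/2$ the distance is at most $f/2$, and then fidelities drop by at most $f/2$. So each $\Omega_i$ has normalized volume at least $\frac12(\delta/\pi)^t$.

Together these give $M\le16f^{-2}(\pi\sqrt m/f)^t$, which also holds for $t=0$. Take logarithms and use $t\le m$. ∎

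### C. Sharing rotations between couplings

A *bank* of size $t$ for a set $\mathcal K\subset\mathbb Z^n$ is a list $v_1,\dots,v_t\in\mathbb Z^n$ such that every element of $\mathcal K$ is the sum of a sublist.

**Lemma 2.** *Given a bank and $\alpha\in\mathbb R^n$, set $\theta_j=\langle v_j,\alpha\rangle$. A circuit with these $t$ rotations, and fixed gates independent of $\alpha$, does the following. It receives classical requests $k^{(1)},\dots,k^{(s)}$, all of whose subset sums lie in $\mathcal K$. It returns independent bits, the $i$-th equal to one with probability $\sin^2(\langle k^{(i)},\alpha\rangle/2)$.*

*Proof.* Prepare $|+\rangle^{\otimes s}$. On the basis state $|y\rangle$, compute into $t$ ancillas the indicator of a sublist with sum $\sum_iy_ik^{(i)}$. Apply $e^{-i\theta_jZ/2}$ to ancilla $j$ and uncompute. Up to a global phase, the state is now $\bigotimes_i(|0\rangle+e^{i\langle k^{(i)},\alpha\rangle}|1\rangle)/\sqrt2$. Measure in the $X$ basis. ∎

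The next three lemmas are proved in the Appendix. The first stores many phases in few angles, at the price of large integer coefficients. The second shows that these coefficients cost little when requests are rare. The third handles requests at every coordinate.

**Lemma 3.** *Let $\kappa,w\ge1$ be integers and $W=2^w$. There are $c_1,\dots,c_{\kappa+w}\in\{0,\dots,W\}^\kappa$ with the following property. For every $\phi\in\mathbb R^{\kappa+w}$, some $\alpha\in\mathbb R^\kappa$ makes each $\langle c_i,\alpha\rangle$ lie within $2\pi2^{-\kappa}$ of $\phi_i$ modulo $2\pi$.*

**Lemma 4.** *Let $q\ge W$ and $Q\ge3N$ be primes. Consider all sums of at most $N$ vectors $e_b\otimes e_a\otimes c$, with $b\in\mathbb F_Q^3$, $a\in\mathbb F_q^2$ and $c\in\{0,\dots,W\}^\kappa$. They have a bank of size*

$$\kappa q^2Q^3(1+W/q)(1+3N/Q).$$

*The sublist can be found from the summands in time polynomial in this size.*

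**Lemma 5.** *Let $k_1,\dots,k_m$ be independent with $\Pr[k_a=j]=2^{-j}$ for $j\ge1$. For large $m$ there is a finite set $\mathcal K\subset\mathbb Z^m$, closed under setting coordinates to zero, that has a bank of size $O(m)$ and satisfies $\Pr[k\notin\mathcal K]\le\exp(-m^{1/19})$.*

## III. Spin chain models

### A. Ising model

Describe a spin configuration by its first spin and its domain walls $d_i=(1-Z_iZ_{i+1})/2$. Let $\pi_J$ be the product law on $\{0,1\}^L$ with

$$\Pr[d_i=1]=p_i=(1+e^{2\beta J_i})^{-1}.$$

In $\rho_J$ the first spin is uniform and independent of $d$, and $d$ follows $\pi_J$ conditioned on even weight. That event has probability $\frac12(1+\prod_i(1-2p_i))\ge\frac12$.

*The one-parameter circuit.* The circuit of [1] prepares the equal mixture of the two aligned states. Its squared fidelity with $\rho_J$ is

$$\Pr[d=0]=\Big(\sum_{|S|\text{ even}}\prod_{i\in S}e^{-2\beta J_i}\Big)^{-1}\ge\frac1{\cosh\lambda}.$$

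This proves Theorem 1(a).

*Lower bound.* Put $a_i=\arcsin\sqrt{p_i}=\arctan e^{-\beta J_i}$. Conditioning at most doubles probabilities, so

$$F(\rho_J,\rho_{J'})\le2\prod_i\cos(a_i-a_i')\le2e^{-\|a-a'\|_2^2/2}.$$

For $\beta\ge1$, each $a_i$ ranges over an interval of length at least $e^{-\beta}/2$. Lemma 1 with $m=L$ and $R=e^{-\beta}/3$ gives the left side of (1).

*Construction.* Constants below depend only on $f$, and $L$ is large. Put $\epsilon=1-f$. It suffices to reach total variation distance $\epsilon$. Set

$$p=e^{-2\beta},\quad N=\lceil\log_2L\rceil,\quad T=\lceil\log_2(3/\epsilon)\rceil,\quad\kappa=\big\lceil\log_2(3\pi\sqrt{T\lambda}/\epsilon)\big\rceil.$$

Assume first that $e^{2\beta}\ge4N^{11}$. Let $w\ge1$ be the largest integer with $4^w\le e^{2\beta}/N^{11}$, and let $W=2^w$. Choose primes $q\in[NW,2NW]$ and $Q\in[3N^2,6N^2]$. Divide the bonds into segments of

$$S=(\kappa+w)q^2Q^3=O(N^9W^2)=O(e^{2\beta}/N^2)$$

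bonds, padding the last segment. Then $TSp\le1$, and $S=O(L/N^2)$ because $\lambda\ge1$.

Define $\phi_i$ by $\sin^2(\phi_i/2)=p_i/p$. Label the bonds of each segment by triples $(b,a,j)\in\mathbb F_Q^3\times\mathbb F_q^2\times[\kappa+w]$, and give each bond the request vector $e_b\otimes e_a\otimes c_j$. Apply Lemma 3 to each pair $(b,a)$. This yields $\alpha$ whose inner product $\tilde\phi_i$ with the request of bond $i$ is within $2\pi2^{-\kappa}$ of $\phi_i$ modulo $2\pi$. Each segment has its own bank from Lemma 4.

> **Algorithm 1: Ising Gibbs state preparation with shared rotations**
>
> 1. In each of $T$ rounds, mark every bond independently with probability $p$. Abort if a segment receives more than $N$ marks in total.
> 2. Use Lemma 2 once, for all marks together. A mark on bond $i$ becomes a wall of its round with probability $\sin^2(\tilde\phi_i/2)$.
> 3. Select the first round with an even number of walls. Abort if there is none.
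> 4. Choose the first spin uniformly and output the spin configuration.

On aborting, the circuit outputs a fixed state. All fixed operations have polynomial size.

*Error analysis.* With exact angles and no abort in step 1, the rounds are independent samples of $\pi_J$. Step 3 then fails with probability at most $2^{-T}\le\epsilon/3$, and otherwise produces $\rho_J$.

Replacing $\phi$ by $\tilde\phi$ changes the joint law of marks and walls. The two laws have fidelity at least

$$\big[1-p(1-\cos(\pi2^{-\kappa}))\big]^{TL}\ge1-T\lambda\pi^24^{-\kappa}/2.$$

Their distance is therefore at most $\pi2^{-\kappa}\sqrt{T\lambda}\le\epsilon/3$. Finally, step 1 aborts with probability at most $L/(N+1)!\le\epsilon/3$.

*Parameter count.* Lemma 4 gives

$$t\le\lceil L/S\rceil\,S\,\frac{\kappa}{\kappa+w}\,(1+1/N)^2.$$

Here $2\kappa=\log_2\lambda+O(1)$ and $2(\kappa+w)\ge\log_2L-O(\log N)$. This is the right side of (1).

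*The remaining temperatures.* If $e^{2\beta}<4N^{11}$, then $\ln\lambda\ge\ln L-O(\ln\ln L)$, so it suffices to use $L+N^{24}$ parameters. Now $p_i\ge1/(32N^{22})$. Over the last $s=N^{23}$ bonds we therefore have $\prod(1-2p_i)=o(1)$, so their parity under $\pi_J$ is almost uniform. Consequently, conditioning on even weight changes the law of the first $L-s$ walls by a factor $1+o(1)$.

Sample those walls independently, with one rotation each. Sample the last $s$ walls $N$ times, and keep the first sample that makes the total weight even. The error is $o(1)$. This completes the proof of Theorem 1. ∎

Algorithm 1 uses non-Clifford fixed gates, whereas the examples in [1] use only CNOT gates. With Clifford gates the saving disappears as $\lambda$ grows, even for the single Hamiltonian studied there.

**Proposition 1.** *Let $J_i=1$ for all $i$, and let $\beta\ge1$. If an ansatz whose fixed gates are Clifford reaches fidelity $f$ with $\rho_J$, then, with any number of ancillas,*

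$$t\ge L-(e^{2\beta}+7)\ln(2/f^2).$$

The proof, in the Appendix, is a robust form of the stabilizer nullity argument [17].

### B. XY chain and other noncommuting models

*Lower bound.* Cut the ring into $\lceil L/\ell\rceil$ blocks of at most $\ell$ qubits, and set the couplings across the cuts to zero. This leaves $m'\ge m-9\lceil L/\ell\rceil$ couplings, and the Gibbs state is a product over blocks.

On a block, each $J_a$ is a Pauli coefficient of $-\beta^{-1}\ln\rho$. The eigenvalues of $\rho$ are bounded below in terms of $\ell$ and $\beta$, so $J$ is a Lipschitz function of $\rho$. Using $F^2\le1-\frac14\|\rho-\rho'\|_1^2$ and multiplying over blocks gives

$$F(\rho_J,\rho_{J'})\le e^{-c\|J-J'\|_2^2},\qquad c=c(\ell,\beta)>0.$$

Lemma 1 gives $t_f\ge(1-o(1))m'$. Since $\ell$ is arbitrary, Theorem 2(a) follows. ∎

*Upper bound.* The key fact is that, given a constant-precision description of the couplings, one random sign per coupling reproduces the Gibbs state exactly.

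**Theorem 3.** *In the setting of Theorem 2 there is $\delta>0$, depending only on $\beta$, such that for each $J^0\in[-1,1]^m$ there are density matrices $\sigma_{k,b}$ with the following property. Let $J_a=J_a^0+\delta\cos\alpha_a$ for any $\alpha\in\mathbb R^m$. Draw $k$ as in Lemma 5, and then independent signs $b_a$ with means $\cos(k_a\alpha_a)$. Then*

$$\mathbb E\,\sigma_{k,b}=\rho_J.$$

*Proof of Theorem 2(b).* Round $J$ to a point $J^0$ of a grid of spacing at most $\delta$, and choose $\alpha$ accordingly. Load $J^0$ in binary using $O_\beta(m)$ rotations with angles $0$ or $\pi$.

The fixed gates sample $k$ and abort unless it lies in the set $\mathcal K$ of Lemma 5. Lemma 2, with requests $k_ae_a$, produces the signs $b_a$ from $O(m)$ further rotations. A fixed channel reads $(J^0,k,b)$ and outputs $\sigma_{k,b}$. The only error is the abort, whose probability is at most $\exp(-m^{1/19})$. ∎

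To prove Theorem 3, fold the ring into an open chain by merging qubits $j$ and $L+1-j$ into one site. Interactions remain nearest-neighbour. Write $J=J^0+z$ with complex $z$, and assign $z_a$ to the leftmost site on which $P_a$ acts. Each site carries at most $\nu$ variables, for an absolute constant $\nu$.

We use two known facts about an open nearest-neighbour chain $G$ with bounded site dimension and terms of norm at most $h$. Neither needs translation invariance.

- **(F1)** [18]. Let $O$ act on at most two adjacent sites. Let $O^{(\ell)}(s)=e^{sG_\ell}Oe^{-sG_\ell}$, where $G_\ell$ contains the terms inside the $\ell$-neighbourhood of those sites, and put $O^{(-1)}=0$. Then $\|O^{(\ell)}(s)-O^{(\ell-1)}(s)\|\le C_he^{-3\ell}\|O\|$ for $|s|\le1$.
- **(F2)** [19, Theorem 1]; see also [8, Corollary I.2]. In the state $\omega\propto e^{-G}$, operators on intervals at distance $d$ satisfy $|\omega(OO')-\omega(O)\omega(O')|\le\epsilon_h(d)\|O\|\|O'\|$. Here $\epsilon_h(d)\to0$ independently of the chain.

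The following two lemmas are proved in the Appendix.

**Lemma 6.** *There are $r_0>0$ and $\mu_0\in(0,\frac12]$, depending only on $\beta$, such that for $\|z\|_\infty\le r_0$,*

$$Z(J^0+z)=Z(J^0)\exp\sum_I\varphi_I(z).$$

*The sum runs over intervals. Each $\varphi_I$ is holomorphic, depends only on the variables in $I$, is real for real $z$, and satisfies $|\varphi_I(z)|\le2(\|z\|_\infty/r_0)e^{-\mu_0|I|}$.*

**Lemma 7.** *Fix $r,\mu>0$. For nonempty sets $X$ of sites, let $\Phi_X(z,s)$ be an operator on $X$ that depends only on $s$ and the variables in $X$. Assume it is holomorphic on $\|z\|_\infty\le r$, continuous in $s\in[-\frac12,\frac12]$, and of norm at most $w_X$. Assume also that $\Phi_X(z,s)^\dagger=\Phi_X(z,-s)$ for real $z$, and that for every site $i$,*

$$\sum_{X\ni i}(e^{w_X}-1)e^{3\mu|X|}\le\mu.\tag{2}$$

*Let $\Lambda=\prod_i\Lambda_i$, where $\Lambda_i$ integrates the variables at $i$ against a real signed measure of total mass one on real points. Suppose $\|\Lambda_ig\|\le e^\mu\sup_{\|z\|_\infty\le r}\|g(z)\|$ for all holomorphic operator-valued $g$. Then, with $\mathcal T$ denoting time ordering,*

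$$\Lambda\,\mathcal T\exp\int_{-1/2}^{1/2}\sum_X\Phi_X(z,s)\,ds\succ0.$$

*Proof of Theorem 3.* Let $g$ be holomorphic on $|z|\le r$, and let $\delta\le r/2$. Expand

$$g(\delta\cos\alpha)=g_0+2\sum_{j\ge1}g_j\cos j\alpha,\qquad g_j=\frac1{2\pi}\int_0^{2\pi}g(\delta\cos\alpha)e^{ij\alpha}\,d\alpha.$$

Moving the contour to $\operatorname{Im}\alpha=\ln(r/\delta)$ gives $\|g_j\|\le(\delta/r)^j\sup\|g\|$. For $j\ge1$ and a sign $b$, define

$$\Lambda_{j,b}\,g=g_0+b\,2^{j+1}g_j.$$

This is integration against a real signed measure of mass one on $[-\delta,\delta]$, and $\|\Lambda_{j,b}g\|\le(1+4\delta/r)\sup\|g\|$. If $j$ has law $2^{-j}$ and $b$ has conditional mean $\cos j\alpha$, then $\mathbb E\,\Lambda_{j,b}g=g(\delta\cos\alpha)$.

Define $\sigma_{k,b}$ by applying $\Lambda_{k_a,b_a}$ to each variable $z_a$ of $\rho_{J^0+z}$. It has trace one and mean $\rho_J$. It remains to choose $r<r_0$ and $\delta$ so that it is positive.

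Put $G=\beta H(J^0)$. The Dyson formula and Lemma 6 give

$$\rho_{J^0+z}=\rho_{J^0}^{1/2}\Big[\mathcal T\exp\int_{-1/2}^{1/2}\Big(-\beta\sum_az_ae^{sG}P_ae^{-sG}-\sum_I\varphi_I(z)\Big)ds\Big]\rho_{J^0}^{1/2}.$$

Telescope each $e^{sG}P_ae^{-sG}$ as in (F1). The integrand becomes $\sum_X\Phi_X$ over intervals, with the locality and symmetry required by Lemma 7. On $\|z\|_\infty\le r$ we may take $w_X=C_\beta re^{-\mu_0|X|}$.

Set $\mu=\mu_0/4$. Choose $r$ small enough for (2), and then $\delta$ small enough that $(1+4\delta/r)^\nu\le e^\mu$. Both choices depend only on $\beta$. Lemma 7 now gives $\sigma_{k,b}\succ0$. ∎

## IV. Discussions

We have determined the parameter cost of the expressiveness assumption in [1] for two families of spin chains. For Ising rings, the one-parameter regime ends when domain walls appear. Beyond that point the optimal count grows, to leading order, linearly as $\beta$ decreases. For noncommuting chains at fixed temperature the count is linear in the number of couplings, and it stays linear down to stretched-exponential error.

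The constructions are asymptotic and have large constants. They show that good angles exist, but not that gradient descent finds them. Two questions remain about Theorem 2(b): whether its fixed gates can be made polynomial in size, and whether $C_\beta$ can be reduced to $1+o(1)$.

## Appendix: Technical details

### 1. Supplementary proof for Lemma 3

Measure angles in units of $2\pi$, and write $\alpha=(\alpha_0,\dots,\alpha_{\kappa-1})$ with $\alpha_\kappa=0$. The first $\kappa$ linear forms are $W\alpha_j+\alpha_{j+1}$. They are triangular, so we can match their targets exactly. Modulo one, they are unchanged by

$$\alpha_j\mapsto\alpha_j+(-W)^jy\quad(0\le j<\kappa),\qquad y\in2^{-w\kappa}\mathbb Z.$$

For $0\le i<w$, write $i\kappa=jw+u$ with $0\le u<w$, and take $2^u\alpha_j$ as a further form. The substitution changes this form by $(-1)^j2^{i\kappa}y$.

The leading $\kappa$ binary digits of the fractional part of $2^{i\kappa}y$ are digits $i\kappa+1,\dots,(i+1)\kappa$ of $y$. These groups of digits are disjoint. So one choice of $y$ brings all $w$ further forms within $2^{-\kappa}$ of their targets. ∎

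### 2. Supplementary proof for Lemma 4

For a line $\ell$ through a point $a$,

$$e_a=\mathbf 1_\ell+\sum_{x\in\ell\setminus a}(-e_x).\tag{S1}$$

In $\mathbb F_q^2$, list all vectors $-e_x$ and the indicators of all lines in $W$ fixed directions. Distinct lines through $a$ meet only at $a$, so (S1) gives $W$ disjoint sublists with sum $e_a$. Taking $\kappa$ copies gives a bank $(v_j)$ of size $\kappa(q^2+Wq)$ for the single vectors $e_a\otimes c$.

In $\mathbb F_Q^3$, fix $3N$ directions $(1,u,u^2)$. Any three are linearly independent. List all $-e_x\otimes v_j$ and all $\mathbf 1_\ell\otimes v_j$ for lines in these directions. This list has the stated size.

Let $b_1,\dots,b_n$, with $n\le N$, be the requested points, with repetitions allowed. By (S1), it suffices to find distinct lines $\ell_i\ni b_i$ such that the sets $\ell_i\setminus b_i$ are disjoint. Choose them in turn, with the following exclusions.

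- We require $\ell_i$ to contain no requested point other than $b_i$. This excludes at most $N-1$ directions.
- An earlier line with $b_j=b_i$ excludes one direction.
- Any other earlier line misses $b_i$. The lines through $b_i$ that meet it are coplanar, so it excludes at most two directions.

At most $3(N-1)$ directions are excluded, so a choice always exists. ∎

### 3. Supplementary proof for Lemma 5

*One level.* Let $D\ge4$. We construct at most $2m/D$ subsets of $[m]$, called lines, with the following property. Suppose $x\in\mathbb Z^m$ satisfies

$$\|x\|_\infty\le D-2,\qquad|\operatorname{supp}x|\le m/(64D^9).\tag{S2}$$

Then $x$ is a $\{0,\pm1\}$-combination of line indicators plus a remainder. The remainder has entries of modulus at most 2 and support of size at most $m/(64D^6)$.

We may assume $m\ge64D^9$, since otherwise $x=0$. Pad $m$ to a multiple $m'\le2m$ of $D^2$. Take $D$ independent random partitions into lines of size $D^2$.

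Fix $s\le m'/(64D^6)$ points and reveal their $Ds$ lines one at a time. Each repeats an earlier line with conditional probability at most $2sD^2/m'$. So the probability that some $s$ points meet fewer than $(D-2)s$ lines is at most

$$\binom{m'}s\binom{Ds}{2s}\Big(\frac{2sD^2}{m'}\Big)^{2s}\le\Big(\frac{e^3D^6s}{m'}\Big)^s\le\Big(\frac{e^3}{64}\Big)^s.$$

The sum over $s\ge1$ is less than one. Fix partitions for which none of these events occurs.

Let $P$ be the union of the lines meeting $\operatorname{supp}x$, so $|P|\le m/(64D^6)$. By Hall's theorem, each point of $P$ can own $D-2$ of its lines, with no line owned twice. For each $a\in\operatorname{supp}x$, use $|x_a|$ of its own lines with the sign of $x_a$.

At any $a\in P$, its own lines contribute exactly $x_a$, and its other two lines contribute at most 2 in modulus. Nothing is contributed outside $P$. Deleting the padding proves the claim.

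*All levels.* Put $D_0=2^9$ and $D_j=D_{j-1}^2$. Let $\mathcal K$ consist of the nonnegative integer vectors with

$$\#\{a:k_a>D_{j-1}-4\}\le m/(128D_j^9)\quad\text{for all }j\ge1.$$

This set is finite and closed under setting coordinates to zero.

Process $j$ downwards to 1. At level $j$, let $x$ be the part of $k$ with entries in $(D_{j-1}-4,D_j-4]$, plus the remainder from level $j+1$. That remainder has support at most $m/(64D_j^{12})$, so (S2) holds with $D=D_j$.

What is left after level 1 has entries of modulus at most $D_0$. Thus all signed line indicators, together with $D_0$ copies of each $\pm e_a$, form a bank of size $O(m)$.

*Probability.* Put $s_j=\lfloor m/(128D_j^9)\rfloor+1$. Condition $j$ fails with probability at most

$$\binom m{s_j}2^{(4-D_{j-1})s_j}\le\big(2^{11}eD_{j-1}^{18}2^{-D_{j-1}}\big)^{s_j}\le2^{-s_jD_{j-1}/2}.$$

Moreover,

$$s_jD_{j-1}\ge\max\{D_{j-1},\,m/(128D_{j-1}^{17})\}\ge(m/128)^{1/18}.$$

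The total is therefore at most $2^{-(m/128)^{1/18}/4}\sum_j2^{-D_{j-1}/4}$, which is at most $\exp(-m^{1/19})$ for large $m$. ∎

### 4. Supplementary proof for Proposition 1

Let the circuit have $n$ qubits. A Pauli rotation preserves the stabilizers that commute with its generator, and these form a subgroup of index at most two. So the output has a stabilizer group $\mathcal S$ of rank at least $n-t$.

For $u\in\mathbb F_2^L$, put $D_u=\prod_i(Z_iZ_{i+1})^{u_i}$. Let $V$ be the subspace where $D_u$ commutes with $\mathcal S$, and $U\subseteq V$ the subspace where $\pm D_u\in\mathcal S$. A commuting Pauli group has rank at most $n$, so $\dim V-\dim U\le t$.

Let $P$ be the law of the measured walls. Its Fourier coefficients $\langle D_u\rangle$ equal $\pm1$ on $U$ and vanish outside $V$. Hence $P$ is supported on an affine subspace of codimension $a=\dim U$. It is also invariant under translation by $V^\perp$, whose dimension $b$ satisfies $a+b\ge L-t$.

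Write $\pi=\pi_J$ and $p_1=(1+e^{2\beta})^{-1}$. Measurement does not decrease fidelity, and conditioning at most doubles probabilities. So $F(P,\pi)^2\ge f^2/2$.

On the affine subspace, some $a$ coordinates are determined by the others. Thus

$$F(P,\pi)^2\le\pi(\operatorname{supp}P)\le(1-p_1)^a.$$

Next let $\Pi$ be the orthogonal projection that averages over translations by $V^\perp$. It fixes $\sqrt P$. Put $s=2\sqrt{p_1(1-p_1)}=1/\cosh\beta<0.65$. A uniform $v\in V^\perp$ has $b$ independent uniform coordinates, so

$$F(P,\pi)^2\le\langle\sqrt\pi,\Pi\sqrt\pi\rangle=\mathbb E_v\,s^{|v|}\le\Big(\frac{1+s}2\Big)^b\le e^{-b/6}.$$

Therefore $a\le(1+e^{2\beta})\ln(2/f^2)$ and $b\le6\ln(2/f^2)$. ∎

### 5. Supplementary proof for Lemma 6

*Transfer operators.* Divide the chain into blocks $1,\dots,M$ of lengths between $\ell$ and $2\ell$. A shorter chain is a single block. Let $G_j(z)$ be the part of $\beta H(J^0+z)$ inside block $j$, and put $Z_j=\operatorname{tr}e^{-G_j(0)}$.

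A term across the cut between blocks $j$ and $j+1$ has the form $g_aA_a\otimes B_a$, with Pauli operators $A_a,B_a$. For $r_0\le1$ we have $|g_a|\le2\beta$.

Let $\Omega_j$ be the space of finite sets of pairs $(s,a)$, where $s\in[0,1]$ and $a$ crosses this cut. On $k$-element sets use the measure $(2\beta)^kds_1\cdots ds_k$ with ordered times. The total mass is at most $e^{2\beta\nu}$. Put $\Omega_0=\Omega_M=\{\emptyset\}$.

Define $T_j:L^2(\Omega_j)\to L^2(\Omega_{j-1})$ by the kernel

$$T_j(\xi,\xi')=\frac1{Z_j}\prod_{(s,a)\in\xi'}\frac{-g_a}{2\beta}\;\operatorname{tr}\Big[e^{-G_j}\,\mathcal T\prod_{(s,a)\in\xi}B_a(s)\prod_{(s,a)\in\xi'}A_a(s)\Big],$$

where $O(s)=e^{sG_j}Oe^{-sG_j}$. It depends holomorphically on the variables of block $j$ and on no others. The Dyson series in the cut terms reads

$$Z(J^0+z)=Z_1\cdots Z_M\;T_1\cdots T_M.\tag{S3}$$

*The operators are nearly of rank one.* The trace above is a product of Pauli operators and factors $e^{-u_iG_j}$, with $u_i\ge0$ and $\sum u_i=1$. At $z=0$, Hölder's inequality therefore gives $|T_j(\xi,\xi')|\le1$.

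Still at $z=0$, put $x_j=T_j(\cdot,\emptyset)$ and $y_j=T_j(\emptyset,\cdot)$. Fix $k$, take $|\xi|,|\xi'|\le k$, and let $\ell\to\infty$. By (F1), each $B_a(s)$ is bounded and is within $o(1)$ of an operator on the left third of the block. The same holds for each $A_a(s)$ on the right third. These approximations commute across the two sides, so (F2) gives

$$T_j(\xi,\xi')=x_j(\xi)y_j(\xi')+o(1),$$

uniformly in $J^0$, $j$, $\xi$ and $\xi'$. For end blocks the equality is exact. The configurations with more than $k$ points have measure tending to zero as $k\to\infty$. Hence $T_j(0)-x_j\otimes y_j\to0$ in Hilbert–Schmidt norm.

For complex $z$, expand each $e^{-u_iG_j(z)}$ around $G_j(0)$ and apply Hölder's inequality again. The normalized trace changes by at most $e^{2\ell\nu\beta r_0}-1$, and the product in front changes by at most $|\xi'|r_0/2$.

Given any $\eta>0$, we can thus choose $\ell$ and then $r_0$, depending only on $\eta$ and $\beta$, so that

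$$T_j(z)=x_j\otimes y_j+E_j(z),\qquad\|E_j(z)\|\le\eta.$$

*Taking the logarithm.* Put $\gamma_j=\int y_jx_{j+1}$. By (S3) for two blocks, this is their joint partition function at $z=0$ divided by $Z_jZ_{j+1}$. Hence $\gamma_j\ge e^{-\beta\nu}$. Also $\|x_j\|,\|y_j\|\le e^{\beta\nu}$. Set $y_0=x_{M+1}=\gamma_0=\gamma_M=1$.

Expand (S3) and group maximal runs of factors $E_j$. This gives

$$T_1\cdots T_M=\prod_j\gamma_j\;\sum_{\mathcal A}\prod_{I\in\mathcal A}K_I,\qquad K_{[i,j]}=\frac{\int y_{i-1}\,E_i\cdots E_j\,x_{j+1}}{\gamma_{i-1}\cdots\gamma_j}.$$

Here $\mathcal A$ runs over families of block intervals that are pairwise compatible, meaning disjoint and non-adjacent. If $n_I$ is the number of blocks in $I$, then $|K_I|\le(C_\beta\eta)^{n_I}$. For small $\eta$ it follows that

$$\sum_{I'\text{ incompatible with }I}|K_{I'}|e^{2n_{I'}}\le n_I.$$

Under this condition, the Kotecký–Preiss theorem [20] states that the sum over $\mathcal A$ is nonzero and has logarithm $\sum_{\mathcal C}\Psi(\mathcal C)$. The index $\mathcal C$ runs over families connected by incompatibility. Each $\Psi(\mathcal C)$ is holomorphic in the weights of $\mathcal C$ and depends on no others, and

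$$\sum_{\mathcal C\text{ incompatible with }I}|\Psi(\mathcal C)|\,e^{\sum_{I'\in\mathcal C}n_{I'}}\le n_I.$$

The union of such a family is an interval. Let $\psi_I$ be the sum of $\Psi(\mathcal C)$ over families with union $I$. Applying the last bound to one block of $I$ gives $|\psi_I|\le e^{-n_I}\le e^{-|I|/(2\ell)}$, where $|I|$ counts sites.

Put $\mu_0=1/(2\ell)$ and $\varphi_I=\psi_I-\psi_I(0)$. The sum of the $\varphi_I$ is real for real $z$, so we may replace each by $\frac12(\varphi_I(z)+\overline{\varphi_I(\bar z)})$. The Schwarz lemma gives the stated bound. ∎

### 6. Supplementary proof for Lemma 7

For a set $U$ of sites, put

$$\Xi_U=\Lambda\,\mathcal T\exp\int_{-1/2}^{1/2}\sum_{X\subseteq U}\Phi_X\,ds,$$

extended by the identity outside $U$. In particular $\Xi_\emptyset$ is the identity.

In the Dyson series, collect the terms that use exactly the sets in a family $\mathcal C$. Their sum has norm at most $\prod_{X\in\mathcal C}(e^{w_X}-1)$. It is Hermitian for real $z$, by the substitution $s\mapsto-s$. It factorizes over subfamilies with disjoint unions, and so does the action of $\Lambda$.

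Fix $i\in U$ and split off the sets connected to $i$ through overlaps. We obtain

$$\Xi_U=\Xi_{U\setminus i}+\sum_{i\in Y\subseteq U}K_Y\otimes\Xi_{U\setminus Y},\tag{S4}$$

where $K_Y$ is Hermitian and

$$\|K_Y\|\le e^{\mu|Y|}\sum_{\mathcal C\text{ connected},\ \cup\mathcal C=Y}\ \prod_{X\in\mathcal C}(e^{w_X}-1).$$

Put $u_X=(e^{w_X}-1)e^{2\mu|X|}$. Let $a_i^{(n)}$ be one plus the sum of $\prod_{X\in\mathcal C}u_X$ over connected families that cover $i$ and have at most $n$ members. Thus $a_i^{(0)}=1$.

Deleting the members that contain $i$ leaves components, which meet the deleted sets at distinct sites. Induction on $n$ and (2) therefore give

$$a_i^{(n)}\le\prod_{X\ni i}\Big(1+u_X\prod_{j\in X}a_j^{(n-1)}\Big)\le\exp\sum_{X\ni i}u_Xe^{\mu|X|}\le e^\mu.$$

Consequently $\sum_{Y\ni i}\|K_Y\|e^{\mu|Y|}\le e^\mu-1$.

We now prove $\Xi_U\succeq e^{-\mu}\Xi_{U\setminus i}\succ0$ for every $i\in U$, by induction on $|U|$. The induction hypothesis gives

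$$0\prec\Xi_{U\setminus Y}\preceq e^{\mu(|Y|-1)}\Xi_{U\setminus i}.$$

Since $K_Y$ is Hermitian and acts on sites disjoint from $U\setminus Y$, we have $K_Y\otimes\Xi_{U\setminus Y}\succeq-\|K_Y\|\,\Xi_{U\setminus Y}$. Substituting into (S4),

$$\Xi_U\succeq\big[1-e^{-\mu}(e^\mu-1)\big]\Xi_{U\setminus i}=e^{-\mu}\Xi_{U\setminus i}.$$

Taking $U$ to be the set of all sites proves the lemma. ∎
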